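# Transience of the Maratos Effect in Deterministic and Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential quadratic programming (SQP) with the $\ell_1$ merit function and monotone Armijo backtracking. This method can reject the unit step arbitrarily close to a solution, which is known as the Maratos effect. Existing general guarantees of fast local convergence therefore change the merit function, the step, or the acceptance rule. We show that a suitable backtracking factor $\rho$ makes these changes unnecessary. Near any nondegenerate solution, we prove that: (i) if $\rho$ is at least an explicit threshold $\rho^\star$, then the unit step is rejected at most $O(\kappa)$ times in a row, where $\kappa$ measures constraint curvature, so the unmodified method is multi-step quadratically convergent; (ii) both $\rho^\star$ and the order $\kappa$ are sharp; (iii) for every $\rho$, the starting points that never see a unit step form a null set, and a cubically small random perturbation gives Q-quadratic convergence almost surely. We then analyze stochastic line search with batch sizes $n_t$ and $\rho\ge\rho^\star$. Almost surely, only finitely many unit steps are rejected if $\sum_t\sqrt{n_t/n_{t+1}}<\infty$, and this condition is sharp. If $n_t/n_{t+1}\to0$, the last iterate is asymptotically normal with the optimal covariance. Thus a differentiable merit function cannot improve the local statistical rate, which answers a question of Na and Mahoney.

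## 1 Introduction

This paper concerns the equality-constrained problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[f(x;\xi)],\qquad\text{s.t. } c(x)=0,\tag{1}$$

where $c:\mathbb R^d\to\mathbb R^m$ and $1\le m<d$. Deterministic nonlinear programming is the case where $\xi$ is constant.

Na and Mahoney (2022) proved asymptotic normality for a stochastic SQP method whose stepsizes lie in a prescribed shrinking interval. Their theory excludes line search. They close by asking whether, under stochastic line search, a differentiable merit function overcomes the Maratos effect and yields a faster local rate than a nondifferentiable one.

To answer this, one must know how fast SQP converges when the Maratos effect is left untreated. To our knowledge, this is unknown even without noise. The classical examples (Maratos, 1978; Nocedal and Wright, 2006, Section 15.5) exhibit *points* near a solution at which the unit step is rejected. They do not determine whether a *trajectory* keeps visiting such points. We settle when it can do so without interruption, and we use the answer to develop a limit theory for stochastic line search.

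### 1.1 Algorithm sketch

We analyze the method of Han (1977) in its usual backtracking form. Each iteration solves a Newton system for a direction $\Delta_t$. It then tries the stepsizes $1,\rho,\rho^2,\dots$ until $f+\mu\|c\|_1$ satisfies the Armijo condition with constant $\eta$. In the stochastic setting, $f$ is replaced by its average over $n_t$ fresh samples. We call a step *unit* if its stepsize is one and *damped* otherwise.

### 1.2 Main results and contributions

Let $(x^\star,\lambda^\star)$ be a nondegenerate solution, let $\mu>\|\lambda^\star\|_\infty$, and define

$$\Lambda=\frac{\mu+\|\lambda^\star\|_\infty}{\mu-\|\lambda^\star\|_\infty},\qquad \rho^\star=\frac{\Lambda}{\Lambda+1-\eta}.\tag{2}$$

For example, $\rho^\star\le0.8$ if $\mu\ge2\|\lambda^\star\|_\infty$ and $\eta\le1/4$. The customary choice $\rho=1/2$ always lies below $\rho^\star$.

**(a) Fast convergence without a remedy.** If $\rho\ge\rho^\star$, at most $M=O(\kappa)$ consecutive steps near $x^\star$ are damped. Every run that converges to $x^\star$ satisfies $\|x_{t+M+1}-x^\star\|=O(\|x_t-x^\star\|^2)$. An analogous statement holds for any superlinear directions (Theorem 3.3 and Corollary 3.4).

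**(b) Sharpness.** For every $\rho<\rho^\star$, a two-dimensional problem has a trajectory that is damped forever and converges only linearly. The order of $M$ is also optimal (Proposition 3.5).

**(c) Persistence is exceptional.** For every $\rho$, the nearby starting points that are damped forever have Lebesgue measure zero. A random perturbation of size $\|\Delta_t\|^3$ gives Q-quadratic convergence almost surely, with no extra function evaluation or linear solve (Theorem 3.6).

**(d) Stochastic line search.** For $\rho\ge\rho^\star$, sampling noise itself makes rejections rare. We give a sharp condition for their number to be finite, an efficient central limit theorem, and confidence intervals (Section 4).

The mechanism is a mismatch of scales. The unit step can be rejected only if $\|c(x)\|=O(\|x-x^\star\|^2)$. A damped step multiplies both $x-x^\star$ and $c(x)$ by about $1-\alpha$, and adds a curvature term to the latter. The ratio $c(x)/\|x-x^\star\|^2$ therefore grows unless the curvature term cancels the growth forever. The threshold $\rho^\star$ determines whether the Armijo rule permits this cancellation.

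### 1.3 Literature review

**Deterministic optimization.** Standard remedies for the Maratos effect include second-order corrections (Fletcher, 1982; Mayne and Polak, 1982), differentiable merit functions (Powell and Yuan, 1986), and nonmonotone acceptance (Chamberlain et al., 1982; Panier and Tits, 1991). The nonmonotone methods exploit the fact that one unit step removes the infeasibility created by the previous one. We use this fact too, but within the monotone method. Yuan (1984) gave an example of merely linear convergence for nonsmooth trust-region methods.

The closest recent work is Berahas et al. (2024). They identify the absence of a fast local theory for classical line-search SQP and obtain one by modifying the Armijo condition. On Maratos's example, they also observe numerically that the classical method accepts a unit step after several short ones. Our results explain this behavior. Result (c) is similar in spirit to saddle avoidance (Lee et al., 2016), but the iteration map here is discontinuous and the proof is different.

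**Stochastic optimization.** Paquette and Scheinberg (2020) analyzed the complexity of stochastic line search. Na et al. (2023) combined it with SQP and a differentiable merit function. Berahas et al. (2025) applied SQP to a sequence of sampled problems. These works do not give limit distributions. Recent inference results for Newton methods (Du et al., 2026; Wang et al., 2026) concern the linear solver rather than the line search.

Attaining efficiency by a Newton step from a good initial estimate is Le Cam's classical one-step idea. Frostig et al. (2015) used growing batches to match empirical risk minimization in one pass. The new difficulty here is to show that the line search accepts the Newton step.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $G(x)$ for the Jacobian of $c$, and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. We abbreviate $c_t=c(x_t)$, $G_t=G(x_t)$, $e_t=x_t-x^\star$, and $r_t=\|e_t\|$. Constants $C$ may change from line to line and do not depend on $t$.

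**Structure of the paper.** Section 2 presents the method. Section 3 proves (a)–(c), Section 4 proves (d), and Section 5 concludes. All proofs are in the appendices.

## 2 A Line-Search SQP Framework

Fix $\mu>0$, $\eta\in(0,1/2)$, and $\rho\in(0,1)$. Let $P(x)$ be a left inverse of $G(x)^T$ that is Lipschitz near $x^\star$, such as $(GG^T)^{-1}G$. Given $x_t$, the method performs three steps.

**Step 1: Form the model.** Let $\bar f_t=f$ in the deterministic setting. In the stochastic setting, let $\bar f_t$ be the average of $f(\cdot;\xi)$ over $n_t$ fresh independent samples. Set

$$\hat\lambda_t=-P(x_t)\nabla\bar f_t(x_t),\qquad B_t=\nabla^2\bar f_t(x_t)+\sum_{i=1}^m(\hat\lambda_t)_i\nabla^2c_i(x_t).$$

**Step 2: Solve the Newton system.** Compute

$$K_t\begin{pmatrix}\Delta_t\\ \lambda_{t+1}\end{pmatrix}=-\begin{pmatrix}\nabla\bar f_t(x_t)\\ c_t\end{pmatrix},\qquad K_t=\begin{pmatrix}B_t&G_t^T\\G_t&0\end{pmatrix}.\tag{3}$$

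**Step 3: Backtrack.** Let $\bar\phi_t=\bar f_t+\mu\|c\|_1$. Take the largest $\alpha_t\in\{1,\rho,\rho^2,\dots\}$ with $A_t(\alpha_t)\le0$, where

$$A_t(\alpha)=\bar\phi_t(x_t+\alpha\Delta_t)-\bar\phi_t(x_t)-\eta\alpha\big(\nabla\bar f_t(x_t)^T\Delta_t-\mu\|c_t\|_1\big).\tag{4}$$

Set $x_{t+1}=x_t+\alpha_t\Delta_t$.

Our analysis is local. Safeguards such as Hessian regularization are allowed if they depend only on the samples drawn so far and are inactive when $x_t$, $\nabla\bar f_t(x_t)$, and $K_t$ are close to their values at the solution.

**Assumption 2.1.** The functions $f,c$ have Lipschitz second derivatives near $x^\star$, and $\nabla\mathcal L(x^\star,\lambda^\star)=0$. The Jacobian $G^\star=G(x^\star)$ has full row rank. The matrix $H=\nabla_x^2\mathcal L(x^\star,\lambda^\star)$ is positive definite on $\mathcal T=\ker G^\star$. Finally, $\mu>\|\lambda^\star\|_\infty$.

Under this assumption, $K^\star=\nabla^2\mathcal L(x^\star,\lambda^\star)$ is invertible. Define

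$$\Psi(s)=\mu\|s\|_1-(\lambda^\star)^Ts,\qquad q(v)=\tfrac12\big(v^T\nabla^2c_i(x^\star)v\big)_{i=1}^m,\qquad \kappa=\max_{0\ne v\in\mathcal T}\frac{\Psi(q(v))}{v^THv}.\tag{5}$$

The function $\Psi$ is sublinear, is positive away from zero, and satisfies $\Psi(s)\le\Lambda\Psi(-s)$. We call the constraints *definite* if $q(v)\neq0$ for all nonzero $v\in\mathbb R^d$. Examples are $\|x\|^2=1$, the orthogonality constraints $X^TX=I$, and the textbook circle examples of the Maratos effect.

## 3 Local Convergence under the Maratos Effect

### 3.1 Accurate iterations and preliminary results

The following definition treats Newton, quasi-Newton, and stochastic directions together.

**Definition 3.1.** Consider Step 3 at a point $x$, with a $C^1$ model $\bar f$ and any direction $\Delta$ satisfying $c(x)+G(x)\Delta=0$. Let $e=x-x^\star$ and $r=\|e\|$. For $\theta\in(0,1)$, the iteration is *$\theta$-accurate* if

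$$0<r\le\theta,\qquad\|e+\Delta\|\le\theta r,\qquad\sup_{\|x'-x^\star\|\le r}\|\nabla\bar f(x')-\nabla f(x')\|\le\theta r.$$

An accurate iteration never increases the distance to $x^\star$.

**Lemma 3.2.** Under Assumption 2.1, there are $\theta_0,R,a>0$ with the following property. Every $\theta$-accurate iteration with $\theta\le\theta_0$ satisfies, uniformly in $\alpha\in(0,1]$,

$$c(x+\alpha\Delta)=(1-\alpha)c(x)+\alpha^2q(\Delta)+O(\alpha^2r^3),\tag{6}$$

$$A(\alpha)=\Psi\big((1-\alpha)c(x)+\alpha^2q(e)\big)-(1-\eta\alpha)\Psi(c(x))-\alpha\big(1-\eta-\tfrac\alpha2\big)e^THe+O(\alpha\theta r^2).\tag{7}$$

Its stepsize is at least $a$, and equals one if $\|c(x)\|\ge Rr^2$.

*Proof.* See Appendix B.1. ∎

### 3.2 A sharp threshold for the backtracking factor

**Theorem 3.3 (Bounded runs of damped steps).** Suppose Assumption 2.1 holds and $\rho\ge\rho^\star$. Let

$$M=\left\lfloor\frac{C_\rho\,\kappa}{1/2-\eta}\right\rfloor,$$

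where the constant $C_\rho$ from Lemma A.3 depends only on $\rho$. There is $\theta_1\in(0,\theta_0]$ such that any $M+1$ consecutive $\theta_1$-accurate iterations include a unit step.

*Proof.* See Appendix B.2. ∎

**Corollary 3.4.** In the setting of Theorem 3.3, let $\bar f_t=f$, and suppose $x_t\to x^\star$ with $x_t\ne x^\star$. Suppose also that $c_t+G_t\Delta_t=0$ and $\|e_t+\Delta_t\|=o(r_t)$. These two conditions hold for the Newton directions (3). Then:

(a) $r_{t+M+1}=o(r_t)$.

(b) For the Newton directions, $r_{t+M+1}=O(r_t^2)$.

(c) If the constraints are definite, then $\alpha_t=1$ for all large $t$.

*Proof.* See Appendix B.3. ∎

Thus the local phase of the unmodified Newton method needs $O((1+\kappa)\log\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$. For definite constraints, the proof shows that the Maratos effect costs at most $M$ local iterations in total.

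To show sharpness, fix $0\le\ell<\mu$ and $\beta>0$, and consider

$$\min_{u,y}\ \tfrac12u^2+\ell\,(y+\beta u^2),\qquad\text{s.t. } y+\beta u^2=0.\tag{8}$$

Here $x^\star=0$, $\lambda^\star=-\ell$, and $\kappa=(\mu+\ell)\beta$. We take $P=(0,1)$, so that $\hat\lambda_t=\lambda_{t+1}=\lambda^\star$ for all $t$.

**Proposition 3.5 (Sharpness).** Apply the deterministic method to (8), with any $u_0\ne0$.

(a) If $\rho<\rho^\star$, $\beta$ is large enough, and $y_0=-\beta u_0^2/(1-\rho)$, then $\alpha_t=\rho$ and $u_t=(1-\rho)^tu_0$ for all $t$. The iterates converge to $x^\star$ only linearly.

(b) For any $\rho$, if $x_0$ is feasible, then every step $t\le(\kappa-2)/6$ is damped.

*Proof.* See Appendix B.4. ∎

For given $\mu$, $\eta$, and $\|\lambda^\star\|_\infty$, multi-step superlinear convergence therefore holds on all problems and all convergent trajectories if and only if $\rho\ge\rho^\star$.

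### 3.3 Below the threshold

The trajectory in Proposition 3.5(a) is exceptional. To make this precise, we also consider a *perturbed method*, which replaces the trial points in Step 3 by

$$x_t+\alpha\Delta_t+\alpha^2\|\Delta_t\|^3Z_t.\tag{9}$$

The $Z_t$ are independent and uniform on the unit ball of $\mathbb R^d$. The search remains monotone, and its tangent at $\alpha=0$ is unchanged.

**Theorem 3.6 (Persistence has measure zero).** Suppose Assumption 2.1 holds, $\bar f_t=f$, and $\rho\in(0,1)$ is arbitrary. There is a ball $\mathcal U$ around $x^\star$ from which both methods converge to $x^\star$, and the following hold.

(a) For the unmodified method, the set of $x_0\in\mathcal U$ from which every step is damped is Lebesgue null. If the constraints are definite, convergence is Q-quadratic from every other $x_0\in\mathcal U$.

(b) For the perturbed method and any $x_0$, almost surely on the event $\{x_t\to x^\star\}$, we have $\alpha_t=1$ for all large $t$ and $r_{t+1}=O(r_t^2)$.

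*Proof.* See Appendix B.5. ∎

## 4 Asymptotic Rate and Normality of Stochastic Line Search

### 4.1 Assumptions

**Assumption 4.1.** On a ball around $x^\star$, the function $f(\cdot;\xi)$ has a $\Upsilon(\xi)$-Lipschitz Hessian, and its gradient and Hessian are unbiased for those of $f$. Moreover,

$$\mathbb E\big[\Upsilon(\xi)^2+\|\nabla^2f(x^\star;\xi)\|^2+\|\nabla f(x^\star;\xi)\|^3\big]<\infty,\qquad\Sigma:=\operatorname{Cov}(\nabla f(x^\star;\xi))\succ0.$$

The batch sizes are deterministic, and with $\omega_t=\sqrt{n_t/n_{t+1}}$,

$$\sup_t\omega_t<1,\qquad \frac{\log n_{t+1}}{\log n_t}\to1.\tag{10}$$

Condition (10) allows geometric growth. It also allows $n_t=((t+1)!)^3$, for which $\sum_t\omega_t<\infty$. Let $N_t=n_0+\dots+n_t$ be the total sample size, and let $\mathcal C=\{x_t\to x^\star\}$. Other local solutions may exist, so we do not assume $P(\mathcal C)=1$.

### 4.2 Convergence rate and acceptance of unit steps

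**Theorem 4.2.** Suppose Assumptions 2.1 and 4.1 hold and $\rho\ge\rho^\star$. Up to a null set, $\mathcal C$ is the event that $x_t$ visits a certain fixed ball around $x^\star$ infinitely often. Furthermore:

(a) If $\inf_t\omega_t>0$, then $\|(x_{t+1}-x^\star,\lambda_{t+1}-\lambda^\star)\|\,\mathbf 1_{\mathcal C}=O_P(N_t^{-1/2})$.

(b) For a constant $C$ that does not depend on the batch sizes,

$$\limsup_{t\to\infty}P(\{\alpha_t<1\}\cap\mathcal C)\le C\limsup_{t\to\infty}\omega_t.$$

(c) If $\sum_t\omega_t<\infty$, then almost surely on $\mathcal C$, $\alpha_t=1$ for all large $t$.

*Proof.* See Appendix C.1. ∎

No definiteness of the constraints is needed. After a unit step, sampling noise makes it unlikely that the iterate is feasible enough for the next unit step to be rejected. Theorem 3.3 limits the damage when this does happen.

**Proposition 4.3 (Sharpness).** Let $x=(u,v,y)$, $c(x)=y+2u^2/\mu$, and $P=(0,0,1)$. Let $f(x;\xi)=\frac12\|(u,v)-\xi\|^2$ with $\xi\sim\mathcal N(0,I_2)$, and suppose (10) holds. Then $x_t\to0$ almost surely. If $\sum_t\omega_t=\infty$, then almost surely infinitely many steps are damped.

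*Proof.* See Appendix C.2. ∎

### 4.3 Asymptotic normality and a covariance estimator

Let $\Sigma_t$ be the sample covariance of the gradients of batch $t$ at $x_t$, and define

$$\Omega^\star=(K^\star)^{-1}\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}(K^\star)^{-1},\qquad\Omega_t=K_t^{-1}\begin{pmatrix}\Sigma_t&0\\0&0\end{pmatrix}K_t^{-1}.$$

**Theorem 4.4.** In the setting of Theorem 4.2, suppose $P(\mathcal C)>0$ and $\omega_t\to0$. Conditionally on $\mathcal C$,

$$\sqrt{N_t}\begin{pmatrix}x_{t+1}-x^\star\\ \lambda_{t+1}-\lambda^\star\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Omega^\star),\qquad\Omega_t\xrightarrow{p}\Omega^\star.$$

*Proof.* See Appendix C.3. ∎

For any vector $b$ with $b^T\Omega^\star b>0$, an asymptotic 95% confidence interval for $b^T(x^\star,\lambda^\star)$ is therefore

$$b^T(x_{t+1},\lambda_{t+1})\pm1.96\sqrt{b^T\Omega_tb/N_t}.$$

The matrix $\Omega^\star$ is the limiting covariance of the constrained empirical risk minimizer based on all $N_t$ samples. Its primal block is the local asymptotic minimax bound (Duchi and Ruan, 2021; Davis et al., 2024). In this sense, no other merit function can improve either the rate or its constant. The method attains the bound with $o(\log N_t)$ Newton systems.

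## 5 Conclusion

Monotone backtracking on the $\ell_1$ merit function guarantees multi-step superlinear convergence exactly when $\rho\ge\rho^\star$. Below this threshold, trajectories that are damped forever exist but start from a null set. With growing batches and $\rho\ge\rho^\star$, the same line search can be statistically efficient, so differentiability of the merit function is not needed for optimal local behavior.

Some cases remain open. For $\rho<\rho^\star$ and constraints that are not definite, we prove a fast rate only for the perturbed method. Our stochastic results use a fixed penalty parameter, prescribed batch sizes, and backtracking on the current batch. They do not describe the step-search scheme of Na et al. (2023), and efficiency is asserted at the sample sizes $N_t$ where batches end.

## A Auxiliary Lemmas

Let $w_t=e_t+\Delta_t$ be the error of the unit trial point. Rearranging (3) gives

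$$K_t\begin{pmatrix}w_t\\ \lambda_{t+1}-\lambda^\star\end{pmatrix}=\begin{pmatrix}B_te_t-\nabla\bar f_t(x_t)-G_t^T\lambda^\star\\G_te_t-c_t\end{pmatrix}.\tag{A.1}$$

**Lemma A.1.** Let $\bar f_t=f$, and regard $w_t=w(x_t)$ as a function of the current point. On the ball of small radius $r$ around $x^\star$, we have $\|w\|=O(r^2)$, and $w$ has Lipschitz constant $O(r)$.

*Proof.* The matrix $B(x)$ is Lipschitz, with $B(x^\star)=H$. The two blocks on the right of (A.1) are

$$(B(x)-H)e-\big(\nabla_x\mathcal L(x,\lambda^\star)-He\big),\qquad(G(x)-G^\star)e-\big(c(x)-G^\star e\big).$$

Each of these four terms has size $O(r^2)$ and Lipschitz constant $O(r)$. The matrix $K(x)^{-1}$ is bounded and Lipschitz. ∎

The next two lemmas concern the scaling limit of a run of damped steps. Let $q\in\mathbb R^m$ and $h>0$. A *chain* of length $n\in\{1,2,\dots,\infty\}$ is a sequence $(s_k,\alpha_k)_{0\le k<n}$ with $s_k\in\mathbb R^m$ and $\alpha_k\in\{\rho,\rho^2,\dots\}$ such that

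$$s_{k+1}=(1+p_k)s_k+p_k^2q\qquad(k+1<n),\tag{A.2}$$

$$\Psi\big((1-b_k)s_k+b_k^2q\big)\ge(1-\eta b_k)\Psi(s_k)+b_kh\qquad(k<n).\tag{A.3}$$

Here $p_k=\alpha_k/(1-\alpha_k)$, and $b_k=\alpha_k/\rho$ is the last rejected stepsize. We also let $g(\alpha)=\alpha^2/(1-\alpha)$, with $g(1)=\infty$.

**Lemma A.2.** For any $\rho$, every chain satisfies

$$b_k\Psi(q)\ge\tfrac12\Psi(s_k)+h.\tag{A.4}$$

In particular, $q\ne0$. If $y$ minimizes $\tau\mapsto\Psi(s_k+\tau q)$ over $\mathbb R$, then $y<g(b_k)$.

*Proof.* The left side of (A.3) is at most $(1-b_k)\Psi(s_k)+b_k^2\Psi(q)$. Since $\eta<1/2$, this gives (A.4).

Suppose $y\ge g(b_k)$, so that $b_k<1$. By convexity, $\Psi(s_k+g(b_k)q)\le\Psi(s_k)$. The left side of (A.3) equals $(1-b_k)\Psi(s_k+g(b_k)q)$. It is therefore at most $(1-b_k)\Psi(s_k)$, which is less than the right side. ∎

**Lemma A.3.** If $\rho\ge\rho^\star$, every chain has length $n\le C_\rho\Psi(q)/h$, where $C_\rho$ depends only on $\rho$.

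*Proof.* The hypothesis is equivalent to

$$\frac{1-\eta}{\Lambda}\ge\frac{1-\rho}{\rho}.\tag{A.5}$$

Thus $\Lambda\le\rho/(1-\rho)$, and all constants below depend only on $\rho$. Rescale $(s_k,q,h)$ so that $\Psi(q)=1$. By (A.4),

$$h\le b_k\le1,\qquad\Psi(s_k)\le2,\qquad p_k\ge\rho b_k\ge\rho\big(\tfrac12\Psi(s_k)+h\big).\tag{A.6}$$

Let $y_0$ minimize $\tau\mapsto\Psi(s_0+\tau q)$, and define

$$y_{k+1}=y_k-p_k(p_k-y_k),\qquad\hat s_k=s_k+y_kq,\qquad z_k=\Psi(\hat s_k).$$

By (A.2), $\hat s_{k+1}=(1+p_k)\hat s_k$. By homogeneity, $y_k$ minimizes $\tau\mapsto\Psi(s_k+\tau q)$ for every $k$. Hence $z_k\le\Psi(s_k)$. Since $y_kq=\hat s_k-s_k$, we also have $|y_k|\le(1+\Lambda)\Psi(s_k)$.

We use the following fact. If a sequence in $[\delta,C]$ satisfies $\nu_{k+1}\ge\nu_k+\nu_k^2/C$, then it has $O(1/\delta)$ terms. Indeed, $1/\nu_k$ decreases by at least $1/(2C)$ at each step. We count three classes of indices.

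*Class I: $y_k\le0$.* These indices form a terminal segment, on which $|y_{k+1}|\ge|y_k|+p_k^2$. By (A.6), $p_k\ge(|y_k|+h)/C$. Applying the fact to $|y_k|+h$ gives $O(1/h)$ indices.

*Class II: $z_k\ge\rho h/(8(1+\Lambda))$.* These indices also form a terminal segment, since $z_{k+1}=(1+p_k)z_k\ge z_k+\rho z_k^2/2$. The fact again gives $O(1/h)$ indices.

*Class III: all other indices.* These form an initial segment. Fix one of them and drop the subscript $k$.

If $b\le\rho/4$, Lemma A.2 gives $y<2b^2\le\alpha/2\le p/2$. Moreover, $3b^2\ge y+h^2$. Therefore

$$y_{k+1}+h^2\le y+h^2-p^2/2\le(1-\rho^2/6)(y+h^2).\tag{A.7}$$

If $b>\rho/4$, substitute $s=\hat s-yq$ into (A.3). Using $\Psi(s)\ge y\Psi(-q)-\Lambda z$ and $(1+\Lambda)z\le bh/2$, we obtain

$$\Psi\big((b^2-(1-b)y)q\big)\ge(1-\eta b)\,y\,\Psi(-q)+bh/2.$$

If $b^2\le(1-b)y$, the left side would be at most $(1-b)y\Psi(-q)$, which is impossible. So the left side equals $b^2-(1-b)y$. Now $\Psi(-q)\ge1/\Lambda$ and (A.5) give

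$$b^2-\frac{bh}2\ge y\Big(1-b+\frac{1-\rho}\rho\Big)=\frac{y(1-\alpha)}\rho.$$

Hence $y\le p(b-h/2)\le p(1-h/2)$. Since $p\ge\rho^2/4$,

$$y_{k+1}\le y-p^2h/2\le y-\rho^4h/32.\tag{A.8}$$

In Class III, $y_k$ is therefore decreasing, and it lies in $(0,2(1+\Lambda)]$. So (A.7) occurs $O(1+\log(1/h))$ times, and (A.8) occurs $O(1/h)$ times. As $h\le1$, the three classes together contain $O(1/h)$ indices. ∎

**Lemma A.4.** Let $X=n^{-1/2}\sum_{i=1}^nX_i$. Suppose the $X_i\in\mathcal T$ are i.i.d. and centered, with finite third moment and a covariance that is nondegenerate on $\mathcal T$. Let $Q$ be a quadratic form on $\mathbb R^d$ that is not identically zero on $\mathcal T$. Then, for all $\tau>0$ and all $s\in\mathbb R^d$ with $\|s\|\le n^{1/50}$,

$$P\big(|Q(s+X)|\le\tau^2\big)\le C(\tau+n^{-1/25}).$$

*Proof.* First let $Y$ be centered Gaussian with the same covariance as $X$. Choose $v\in\mathcal T$ with $Q(v)\ne0$. Write $Y=Y'+\gamma v$, where $\gamma$ is a nondegenerate scalar Gaussian independent of $Y'$. Given $Y'$, the quantity $Q(s+Y)$ is a quadratic polynomial in $\gamma$ with leading coefficient $Q(v)$. Its modulus can be at most $\tau^2$ only if $\gamma$ is within $\tau/\sqrt{|Q(v)|}$ of one of its two complex roots. Hence $P(|Q(s+Y)|\le\tau^2)\le C\tau$ for all $s$ and $\tau$.

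We now use Yurinskii's coupling (Pollard, 2002, Chapter 10). It states that a sum of independent centered vectors in $\mathbb R^k$, with total third absolute moment $m_3$, can be coupled with a centered Gaussian of the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/k)$, where $B=km_3\delta^{-3}$.

Here $m_3=O(n^{-1/2})$, and we take $\delta=n^{-1/10}$. Together with Chebyshev's inequality, this shows that $\|X-Y\|\le3n^{-1/10}$ and $\|X\|\le n^{1/50}$ outside an event of probability $O(n^{-1/25})$. When both bounds hold, $|Q(s+X)-Q(s+Y)|\le Cn^{-2/25}$. Apply the Gaussian bound with $\tau^2+Cn^{-2/25}$ in place of $\tau^2$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.2

The search segment lies in the ball of radius $r$ around $x^\star$, and $\Delta=-e+O(\theta r)$. Taylor's theorem and $G(x)\Delta=-c(x)$ give (6). Also, $q(\Delta)=q(e)+O(\theta r^2)$.

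Replacing $\bar f$ by $f$ changes $A(\alpha)$ by $O(\alpha\theta r^2)$. We have $f+\mu\|c\|_1=\mathcal L(\cdot,\lambda^\star)+\Psi(c)$ and $\nabla_x\mathcal L(x,\lambda^\star)=He+O(r^2)$. Consequently,

$$\mathcal L(x+\alpha\Delta,\lambda^\star)-\mathcal L(x,\lambda^\star)=(-\alpha+\alpha^2/2)\,e^THe+O(\alpha\theta r^2),$$

$$\nabla f(x)^T\Delta-\mu\|c(x)\|_1=\nabla_x\mathcal L(x,\lambda^\star)^T\Delta-\Psi(c(x))=-e^THe-\Psi(c(x))+O(\theta r^2).$$

These identities, (6), and the Lipschitz continuity of $\Psi$ give (7). By sublinearity,

$$A(\alpha)/\alpha\le\alpha\Psi(q(e))-(1-\eta)\Psi(c(x))-(1-\eta-\alpha/2)\,e^THe+C\theta r^2.\tag{B.1}$$

In particular, $A(1)\le Cr^2-(1-\eta)\Psi(c(x))$. This is nonpositive if $\|c(x)\|\ge Rr^2$ with $R$ large.

If instead $\|c(x)\|<Rr^2$, then $G^\star e=O(r^2)$, so $e$ is within $O(r^2)$ of $\mathcal T$. For small $\theta_0$, it follows that $e^THe\ge\gamma r^2$ with a fixed $\gamma>0$. Then (B.1) gives $A(\alpha)/\alpha\le C\alpha r^2-\frac12(\frac12-\eta)\gamma r^2$. Thus every $\alpha$ below a fixed positive level is accepted, which gives the lower bound $a$.

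### B.2 Proof of Theorem 3.3

**Lemma B.1.** Let $\rho\in(0,1)$ and $1\le n\le\infty$. Suppose that for each $j$ we have a run of $n$ consecutive damped $\theta_j$-accurate iterations, with $\theta_j\to0$. Then there are a unit vector $v\in\mathcal T$ and a chain $(s_k,\alpha_k)_{k<n}$ with

$$q=q(v),\qquad h=(\tfrac12-\eta)v^THv,\qquad\|s_k\|\le R,\qquad\alpha_k\ge a.$$

Along a subsequence of runs, the $k$-th stepsize eventually equals $\alpha_k$, for each $k$.

*Proof.* Index each run from zero. By Lemma 3.2, the stepsizes lie in a finite set and $\|c_k\|<Rr_k^2$. By diagonal extraction, we may assume that $e_0/r_0\to v$, that $c_k/r_k^2\to s_k$, and that each stepsize is eventually constant. Since $G^\star e_0=O(r_0^2)$, we have $v\in\mathcal T$.

We have $e_{k+1}=(1-\alpha_k)e_k+O(\theta_jr_k)$ and $1-\alpha_k\ge1-\rho$. By induction, $e_k/r_k\to v$ and $r_{k+1}/r_k\to1-\alpha_k$. Dividing (6) by $r_{k+1}^2$ and passing to the limit gives (A.2).

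The stepsize $b_k$ was rejected, so $A_k(b_k)>0$. Dividing (7) by $r_k^2$, passing to the limit, and using $b_k\le1$ gives (A.3). ∎

If the theorem failed, Lemma B.1 would produce a chain of length $M+1$ with $\Psi(q)/h\le\kappa/(1/2-\eta)$. This contradicts Lemma A.3.

### B.3 Proof of Corollary 3.4

The Newton directions satisfy the hypotheses by Lemma A.1. For any $\theta>0$, all late iterations are $\theta$-accurate, so $r_t$ is eventually nonincreasing. By Theorem 3.3, some step $j\in[t,t+M]$ is unit. Hence $r_{t+M+1}\le\|w_j\|$ and $r_j\le r_t$. This proves (a), and Lemma A.1 gives (b).

If the constraints are definite, then $\|q(v)\|\ge\gamma\|v\|^2$ for all $v$ and some $\gamma>0$. Suppose iterations $t$ and $t+1$ are $\theta$-accurate and step $t$ is unit. For small $\theta$, (6) gives

$$\|c_{t+1}\|\ge\tfrac12\gamma r_t^2\ge R\theta^2r_t^2\ge Rr_{t+1}^2.\tag{B.2}$$

By Lemma 3.2, step $t+1$ is unit. Induction proves (c). Note that (B.2) holds for every $\rho$.

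### B.4 Proof of Proposition 3.5

For (8), we have $B_t=\operatorname{diag}(1,0)$, and the first coordinate of $\Delta_t$ is $-u_t$. Also, $\mathcal L(x,\lambda^\star)=u^2/2$ and $\Psi(s)=\mu|s|+\ell s$. Let $s_t=c_t/(\beta u_t^2)$. The expansions (6) and (7) have no error terms here, so

$$A_t(\alpha)/u_t^2=\beta\Psi\big((1-\alpha)s_t+\alpha^2\big)-(1-\eta\alpha)\beta\Psi(s_t)-\alpha(1-\eta-\alpha/2).$$

After a damped step, $s_{t+1}=(1+p_t)s_t+p_t^2$, where $p_t=\alpha_t/(1-\alpha_t)$.

(a) Let $p=\rho/(1-\rho)$. The initial point has $s_0=-p$. Whenever $s_t=-p$,

$$A_t(1)/u_t^2=\beta(\mu-\ell)\big(\Lambda-(1-\eta)p\big)-(\tfrac12-\eta),$$

$$A_t(\rho)/u_t^2=\beta(\mu-\ell)\big(\rho(1-\rho)-(1-\eta\rho)p\big)-\rho(1-\eta-\rho/2)<0.$$

The condition $\rho<\rho^\star$ means that $(1-\eta)p<\Lambda$. So $A_t(1)>0$ for large $\beta$. Hence $\alpha_t=\rho$ and $s_{t+1}=-(1+p)p+p^2=-p$. The claim follows by induction.

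(b) Here $s_0=0$, and $s_t\ge0$ as long as the steps are damped. For $s_t\ge0$,

$$A_t(\alpha)/(\alpha u_t^2)=\kappa\alpha-(1-\eta)\kappa s_t-(1-\eta-\alpha/2).$$

Thus $\alpha_t\le\nu_t:=s_t+1/\kappa$. If $\nu_t\le1/2$, the step is damped and $p_t\le2\nu_t$. In that case $\nu_{t+1}\le\nu_t+6\nu_t^2$, so $1/\nu_{t+1}\ge1/\nu_t-6$. Since $1/\nu_0=\kappa$, we have $\nu_t\le1/2$ for all $t\le(\kappa-2)/6$.

### B.5 Proof of Theorem 3.6

Fix any deterministic sequence $Z=(Z_0,Z_1,\dots)$ in the unit ball, and use the trial points (9). The unmodified method is the case $Z=0$. The perturbation changes the trial point, the constraints, and the merit function by $O(\alpha^2r^3)$. Therefore Lemmas 3.2 and B.1 remain valid, uniformly in $Z$.

Let $\mathcal U$ have small radius $\delta$. By Lemma A.1, every iteration in $\mathcal U\setminus\{x^\star\}$ is $C\delta$-accurate, and

$$r_{t+1}\le(1-\alpha_t)r_t+Cr_t^2\le(1-a/2)r_t.\tag{B.3}$$

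This gives convergence from $\mathcal U$. Let $\mathcal D(Z)$ be the set of $x_0\in\mathcal U$ from which all steps are damped. We show that $\mathcal D(Z)$ is null.

**Step 1: Restrict the stepsize sequences.** Let $\mathcal A=\{\rho^i:i\ge1,\ \rho^i\ge a\}$. For a word $(\alpha_0,\alpha_1,\dots)\in\mathcal A^{\mathbb N}$, define

$$Y(\alpha_0,\alpha_1,\dots)=\sum_{k\ge0}g(\alpha_k)\prod_{i<k}(1-\alpha_i).$$

The function $Y$ is continuous in the product topology and takes values in $[g(a),g(\rho)/a]$. Call a word *admissible* if $Y(\alpha_k,\alpha_{k+1},\dots)<g(\alpha_k/\rho)$ for every $k$.

For small $\delta$, every infinite damped run in $\mathcal U$ has an admissible word. Suppose otherwise. After discarding initial iterations, we obtain runs with $\delta\to0$ that violate the inequality at $k=0$. Lemma B.1 gives an infinite bounded chain, and by continuity its word satisfies $Y\ge g(b_0)$.

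Rewrite (A.2) as $s_k=(1-\alpha_k)s_{k+1}-g(\alpha_k)q$. Iterating and using boundedness gives $s_0=-Yq$. Thus $Y$ minimizes $\tau\mapsto\Psi(s_0+\tau q)$, which contradicts Lemma A.2.

**Step 2: Count the sequences.** Let $\pi=(\alpha_0,\dots,\alpha_{n-1})$ be a nonempty prefix of an admissible word, and let $\Pi_\pi=\prod_{k<n}(1-\alpha_k)$. We claim that

$$\sum_\pi\Pi_\pi<\infty,\tag{B.4}$$

where the sum is over distinct prefixes of all lengths.

For $y_n\in(0,g(a))$, define $y_k=g(\alpha_k)+(1-\alpha_k)y_{k+1}$ backward. The resulting values $y_0$ fill an interval $I_\pi$ of length $g(a)\Pi_\pi$. The values of $Y$ on the tails of an admissible extension of $\pi$ satisfy the same increasing recursion, and they are at least $g(a)$. Therefore

$$g(\alpha_k)<y_k<Y(\alpha_k,\alpha_{k+1},\dots)<g(\alpha_k/\rho),\qquad k<n.$$

The intervals $(g(\alpha),g(\alpha/\rho))$ with $\alpha\in\mathcal A$, together with $(0,g(a))$, are pairwise disjoint. Hence $y_0$ determines $\alpha_0$, then $y_1$, then $\alpha_1$, and so on. It also determines $n$, as the first index with $y_n<g(a)$. So the $I_\pi$ are disjoint subsets of $(0,g(\rho)/a)$, which proves (B.4).

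**Step 3: Bound the volumes.** Let $\mathcal D_\pi\subset\mathcal D(Z)$ consist of the starting points whose word begins with $\pi$. On $\mathcal D_\pi$, the first inequality in (B.3) gives $r_{k+1}\le(1-\alpha_k)(1+Cr_k)r_k$. Since $\sum_kr_k\le2\delta/a$, we obtain $r_n\le C\Pi_\pi$. Step $n$ is damped, so Lemma 3.2 gives $\|G^\star e_n\|\le C\Pi_\pi^2$. The image of $\mathcal D_\pi$ under $x_0\mapsto x_n$ therefore lies in a set of volume $C\Pi_\pi^{d+m}$.

Step $k$ has the form

$$e\mapsto(1-\alpha_k)e+\alpha_kw(x)+\alpha_k^2\|w(x)-e\|^3Z_k.$$

By Lemma A.1 and (B.3), it multiplies distances between iterates started in $\mathcal D_\pi$ by at least $(1-\alpha_k)\big(1-C\delta(1-a/2)^k\big)$. For small $\delta$, the map $x_0\mapsto x_n$ is thus injective on $\mathcal D_\pi$, and its inverse is $(2/\Pi_\pi)$-Lipschitz. Hence

$$\operatorname{vol}(\mathcal D_\pi)\le C\,\Pi_\pi^{-d}\,\Pi_\pi^{d+m}\le C\,\Pi_\pi.$$

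Sum over prefixes of length $n$ and let $n\to\infty$. By (B.4), $\operatorname{vol}(\mathcal D(Z))=0$.

Taking $Z=0$ proves the first claim in (a). For definite constraints, (B.2) shows that one unit step is followed only by unit steps. Lemma A.1 then gives the second claim.

**Step 4: Use the random perturbation.** The case where some $x_t=x^\star$ is trivial. Given the past and $x_t\in\mathcal U\setminus\{x^\star\}$, the point $x_{t+1}$ is one of finitely many trial points. Each has a density and is independent of $(Z_{t+1},Z_{t+2},\dots)$. By Fubini's theorem, almost surely $x_{t+1}\notin\mathcal D(Z_{t+1},Z_{t+2},\dots)$. So on $\{x_t\to x^\star\}$, there are almost surely infinitely many unit steps.

For $x_t\in\mathcal U\setminus\{x^\star\}$, let $x'$ be the unit trial point, and let $E_t=\{\|c(x')\|<R\|x'-x^\star\|^2\}$. On $E_t$, the first component of $c(x')$ is $O(r_t^4)$. This component has a nonzero gradient at $x^\star$. On each line parallel to that gradient, the event therefore confines $x'$ to a set of length $O(r_t^4)$. Since $x'$ is uniform on a ball of radius comparable to $r_t^3$, the conditional probability of $E_t$ is at most $Cr_t$.

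By (B.3), $\sum_tr_t<\infty$ on $\{x_t\to x^\star\}$. By the conditional Borel–Cantelli lemma, only finitely many $E_t$ occur. Lemma 3.2 then shows that every sufficiently late unit step is followed by another. Thus all late steps are unit, and (B.3) gives $r_{t+1}\le Cr_t^2$.

## C Proofs of Section 4

Define

$$\varepsilon_t=n_t^{-1/2},\qquad\zeta_t=\nabla\bar f_t(x^\star)-\nabla f(x^\star),\qquad\sigma_t=\varepsilon_t+\|\zeta_t\|.$$

Then $\mathbb E\sigma_t\le C\varepsilon_t$. By (10), $\varepsilon_t$ decreases at least geometrically, and $\varepsilon_{t+k}=\varepsilon_t^{1+o(1)}$ for each fixed $k$.

Let $W$ be the upper-left $d\times d$ block of $(K^\star)^{-1}$, and let $v_t=-W\zeta_t$. We have $G^\star W=0$ and $WHv=v$ for $v\in\mathcal T$. So $W$ has range $\mathcal T$, and Lemma A.4 applies to $X=v_t/\varepsilon_t$.

### C.1 Proof of Theorem 4.2

**Step 1: Estimates for one iteration.** Let $\mathcal G_t$ be the event that

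$$\|\zeta_t\|+\|\nabla^2\bar f_t(x^\star)-\nabla^2f(x^\star)\|\le\varepsilon_t^{0.99}$$

and that the batch average of $\Upsilon(\xi)$ is at most $\mathbb E\Upsilon(\xi)+1$. By Chebyshev's inequality, $P(\mathcal G_t^c)\le C\varepsilon_t^{0.02}$. Almost surely, $\mathcal G_t$ therefore holds for all large $t$.

Suppose $\mathcal G_t$ holds, $t$ is large, and $r_t\le\delta$ for a small fixed $\delta$. Then $\hat\lambda_t-\lambda^\star=O(r_t+\|\zeta_t\|)$ and $K_t-K^\star=O(r_t+\varepsilon_t^{0.99})$. Expanding $\nabla\bar f_t+G^T\lambda^\star$ and $c$ at $x^\star$ shows that the right side of (A.1) is $-(\zeta_t,0)+O(r_t^2+r_t\|\zeta_t\|)$. Hence

$$\begin{pmatrix}w_t\\ \lambda_{t+1}-\lambda^\star\end{pmatrix}=-(K^\star)^{-1}\begin{pmatrix}\zeta_t\\0\end{pmatrix}+O\big(r_t^2+\|\zeta_t\|(r_t+\varepsilon_t^{0.99})\big).\tag{C.1}$$

In particular, $\|w_t\|\le C(r_t^2+\sigma_t)$. On the ball of radius $r_t$, the gradient error is at most $\|\zeta_t\|+\varepsilon_t^{0.99}r_t+Cr_t^2$. So there is a constant $C_1$ such that

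$$r_t\ge C_1\sigma_t\quad\Longrightarrow\quad\text{iteration }t\text{ is }\theta_1\text{-accurate}.\tag{C.2}$$

We next bound the stepsize from below, whether or not the iteration is accurate. By (3),

$$D_t:=\nabla\bar f_t(x_t)^T\Delta_t-\mu\|c_t\|_1\le-\Delta_t^TB_t\Delta_t-(\mu-\|\lambda_{t+1}\|_\infty)\|c_t\|_1.$$

The matrix $H+C(G^\star)^TG^\star$ is positive definite for large $C$. Hence $\Delta_t^TB_t\Delta_t\ge\gamma\|\Delta_t\|^2-C\|c_t\|^2$ for a fixed $\gamma>0$. Since $c_t$ and $\lambda_{t+1}-\lambda^\star$ are small, $D_t\le-\gamma\|\Delta_t\|^2$. Taylor's theorem gives $A_t(\alpha)\le(1-\eta)\alpha D_t+C\alpha^2\|\Delta_t\|^2$. After decreasing $a$ if necessary, we obtain

$$\alpha_t\ge a,\qquad r_{t+1}\le(1-\alpha_t)r_t+\alpha_t\|w_t\|\le(1-a/2)r_t+C\sigma_t.\tag{C.3}$$

Since $\sigma_t\to0$, any sufficiently late visit to $\{r\le\delta\}$ implies $x_t\to x^\star$. This proves the description of $\mathcal C$. From now on, pathwise statements hold almost surely on $\mathcal C$ for all large indices.

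**Step 2: The rate.** By (C.2) and (C.3), $r_{j+1}\le\max\{r_j,C\sigma_j\}$. Consider the indices $j\in[t-M-1,t-1]$, and let $\bar\sigma_t$ be the largest $\sigma_j$ among them.

If $r_j<C_1\sigma_j$ for one of these indices, then $r_t\le C\bar\sigma_t$. Otherwise all $M+1$ iterations are accurate, and Theorem 3.3 supplies a unit step. In both cases,

$$r_t\le C(\bar\sigma_t+r_{t-M-1}^2).\tag{C.4}$$

Let $\chi_t=\varepsilon_t^{0.98}$. Since $\bar\sigma_t=o(\chi_t)$ and $r_t\to0$, we have

$$r_t\le\max\{\chi_t,\ r_{t-M-1}^{3/2}\},\qquad\chi_{t-M-1}^{5/4}\le\chi_t.$$

Along each residue class modulo $M+1$, the inequality $r_t\le\chi_t$ therefore persists once it holds. If it never held, $\log(1/r_t)$ would grow by a factor of at least $3/2$ per term. Meanwhile $\log(1/\chi_t)$ grows by a factor of at most $5/4$, which contradicts $r_t>\chi_t$. Consequently, by (C.1),

$$r_t\le\varepsilon_t^{0.98},\qquad\begin{pmatrix}w_t\\ \lambda_{t+1}-\lambda^\star\end{pmatrix}=-(K^\star)^{-1}\begin{pmatrix}\zeta_t\\0\end{pmatrix}+O(\varepsilon_t^{1.96}).\tag{C.5}$$

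Substituting into (C.4) gives $r_t\le C\bar\sigma_t$. If $\inf_t\omega_t>0$, then $\mathbb E\bar\sigma_{t+1}=O(\varepsilon_t)$. Since $N_t=O(n_t)$, this and (C.5) prove (a).

**Step 3: Exceptional events.** Let $\mathcal A_1=\{\rho^i:i\ge0,\ \rho^i\ge a\}$, and put $e_j(\alpha)=(1-\alpha)e_j+\alpha v_j$. Fix a large constant $C_2$. Let $\mathcal B_j$ be the event that $r_j+\|v_{j+1}\|\le\varepsilon_j^{0.97}$ and that, for some $\alpha\in\mathcal A_1$,

$$\|e_j(\alpha)\|\le C_2\sigma_{j+1}\qquad\text{or}\qquad\|q(e_j(\alpha)-v_{j+1})\|\le C_2^2\sigma_{j+1}^2.$$

The second alternative is omitted if $\kappa=0$.

Condition on all batches other than batch $j$. This fixes $e_j$, $v_{j+1}$, and $\sigma_{j+1}$. Apply Lemma A.4 with $X=v_j/\varepsilon_j$ and $\tau=C_2\sigma_{j+1}/(\alpha\varepsilon_j)$. For the first alternative, take $Q=\|\cdot\|^2$. For the second, take a component of $q$ that is not identically zero on $\mathcal T$. The shifts have norm at most $\varepsilon_j^{-0.03}/a$, which is at most $n_j^{1/50}$ for large $j$. Since $\omega_j=n_j^{-o(1)}$, for all large $j$,

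$$P(\mathcal B_j)\le C\big(\mathbb E\sigma_{j+1}/\varepsilon_j+n_j^{-1/25}\big)\le C\omega_j.\tag{C.6}$$

The constant does not depend on the batch sizes.

**Step 4: Unit steps propagate.** By (C.5) and $\mathcal G_{j+1}$, the size condition in the definition of $\mathcal B_j$ eventually holds. Suppose $\mathcal B_j$ does not occur. We have

$$e_{j+1}=e_j(\alpha_j)+O(\varepsilon_j^{1.96}),\qquad\varepsilon_j^{1.96}=o(\varepsilon_{j+1}).$$

Hence $r_{j+1}\ge C_2\sigma_{j+1}/2$. If $C_2\ge2C_1$, iteration $j+1$ is accurate by (C.2).

Suppose in addition that $\kappa>0$ and step $j+1$ is unit. We have

$$\Delta_{j+1}=w_{j+1}-e_{j+1}=v_{j+1}-e_j(\alpha_j)+O(\varepsilon_j^{1.96}),\qquad\|\Delta_{j+1}\|=O(\varepsilon_j^{0.98}).$$

By (6),

$$c_{j+2}=q(e_j(\alpha_j)-v_{j+1})+O(\varepsilon_j^{2.94}).$$

Since $\varepsilon_j^{2.94}=o(\varepsilon_{j+1}^2)$, it follows that $\|c_{j+2}\|\ge C_2^2\sigma_{j+1}^2/2$. On the other hand, $r_{j+2}=\|w_{j+1}\|\le C\sigma_{j+1}$, with $C$ independent of $C_2$. For large $C_2$, we obtain $\|c_{j+2}\|\ge Rr_{j+2}^2$. If $\mathcal B_{j+1}$ also does not occur, iteration $j+2$ is accurate, and it is unit by Lemma 3.2.

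Now suppose that none of $\mathcal B_{t-M-1},\dots,\mathcal B_{t-1}$ occurs. Iterations $t-M,\dots,t$ are then accurate, and one of them is unit by Theorem 3.3. If $\kappa>0$, the preceding argument propagates this to step $t$. If $\kappa=0$, then $M=0$ and no propagation is needed.

Thus, almost surely on $\mathcal C$ and for all large $t$, $\alpha_t<1$ implies that one of these $M+1$ events occurs. Part (b) follows from (C.6), and part (c) follows from the Borel–Cantelli lemma.

### C.2 Proof of Proposition 4.3

Let $(U_t,V_t)\sim\mathcal N(0,\varepsilon_t^2I_2)$ be the mean of batch $t$. Here $\hat\lambda_t=\lambda_{t+1}=0$, and the first two coordinates of $\Delta_t$ are $\Delta u_t=U_t-u_t$ and $\Delta v_t=V_t-v_t$. A direct calculation gives

$$c_{t+1}=(1-\alpha_t)c_t+\tfrac2\mu\alpha_t^2\Delta u_t^2,\qquad A_t(\alpha)/\alpha\le2\alpha\Delta u_t^2-(\tfrac12-\eta)(\Delta u_t^2+\Delta v_t^2).$$

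So $\alpha_t$ is bounded below. Since $(U_t,V_t)\to0$ almost surely, we get $(u_t,v_t)\to0$, then $c_t\to0$, and hence $x_t\to0$.

If steps $t-2$ and $t-1$ are unit, then $(u_t,v_t)=(U_{t-1},V_{t-1})$ and $\mu c_t=2(U_{t-1}-U_{t-2})^2$. In that case,

$$A_t(1)\ge\tfrac32(U_t-U_{t-1})^2-\tfrac12(V_t-V_{t-1})^2-2(U_{t-1}-U_{t-2})^2.$$

The right side is at least $\varepsilon_{t-1}^2/2>0$ on the event

$$E_t=\big\{U_t\le0,\ \ \varepsilon_{t-1}\le U_{t-1}\le2\varepsilon_{t-1},\ \ |U_{t-2}-U_{t-1}|\le\varepsilon_{t-1}/2,\ \ |V_t-V_{t-1}|\le\varepsilon_{t-1}\big\}.$$

So on $E_t$, one of the steps $t-2,t-1,t$ is damped.

The density of $U_{t-2}$ is at least $1/(C\varepsilon_{t-2})$ on $[0,3\varepsilon_{t-2}]$. By independence, $P(E_t)\ge\varepsilon_{t-1}/(C\varepsilon_{t-2})=\omega_{t-2}/C$. The events $E_t$ are independent along each residue class modulo 3. If $\sum_t\omega_t=\infty$, their probabilities have infinite sum along one class. The second Borel–Cantelli lemma completes the proof.

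### C.3 Proof of Theorem 4.4

By Theorem 4.2(b), $P(\alpha_t=1\mid\mathcal C)\to1$. When $\alpha_t=1$, we have $e_{t+1}=w_t$. Thus (C.5) gives, conditionally on $\mathcal C$,

$$\sqrt{n_t}\begin{pmatrix}x_{t+1}-x^\star\\ \lambda_{t+1}-\lambda^\star\end{pmatrix}=-(K^\star)^{-1}\begin{pmatrix}\sqrt{n_t}\,\zeta_t\\0\end{pmatrix}+o_P(1).$$

By the central limit theorem, $\sqrt{n_t}\,\zeta_t\xrightarrow{d}\mathcal N(0,\Sigma)$. The same limit holds conditionally on $\mathcal C$. Indeed, $\mathcal C$ can be approximated in probability by events depending on finitely many batches, and these events are independent of $\zeta_t$ for large $t$. Since $\omega_t\to0$ implies $N_t/n_t\to1$, the first claim follows.

For the second claim, note that for small $r_t$,

$$\|\nabla f(x_t;\xi)-\nabla f(x^\star;\xi)\|\le\big(\|\nabla^2f(x^\star;\xi)\|+\Upsilon(\xi)\big)r_t.$$

The batch average of the squared factor in parentheses is $O_P(1)$. By the Cauchy–Schwarz inequality, $\Sigma_t$ differs on $\mathcal C$ by $o_P(1)$ from the sample covariance at $x^\star$. The latter converges in probability to $\Sigma$. Step 1 of Appendix C.1 gives $K_t\to K^\star$ on $\mathcal C$, and therefore $\Omega_t\xrightarrow{p}\Omega^\star$. ∎
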